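# Spatial Regression with Correlated Covariate Measurement Error: Sharp Infill Thresholds for Transformed Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** Spatial corrections for measurement error usually take the error to be the spatially uncorrelated part of the observed covariate. We let the error be a spatial field of unknown covariance. The data are one increasingly dense sample from a fixed region of $\mathbb R^d$, without validation data, replicates or instruments. The true covariate is an unknown increasing analytic transform of a latent field. The latent field, the error and the spatial effect are independent stationary Gaussian fields of Matérn-type smoothness $\nu$, $\nu_U$ and $\nu_G$, and only these exponents are known. If the transform is not affine, the slope of a linear regression is consistently estimable if and only if $\nu\le\min(\nu_U,\nu_G)+d/2$ and $\nu\le\max(\nu_U,\nu_G)+d/4$. In particular, all three fields may have the same covariance. We also find the exact conditions under which the true covariate surface and an unknown analytic response curve can be recovered, up to additive constants. These cover Gaussian covariates when the curve is nonlinear. The estimator uses the local roughness of the observed surfaces as an instrument. The impossibility results rest on an equivalence theorem for nonlinear perturbations of Gaussian fields.

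**KEY WORDS:** Equivalence of measures; Errors in variables; Identifiability; Infill asymptotics; Instrumental variables; Matérn covariance.

## 1. Introduction

Exposures in spatial epidemiology are often read from a map of modeled pollution, remotely sensed land cover or area-level deprivation. Such maps contain error, and validation data are scarce. Huque et al. (2016) showed how to proceed without them, by treating the true covariate as a smooth surface and the departures from it as independent errors. They cautioned that their correction depends on this assumption. Indeed, the errors of a map are often spatially correlated (Szpiro and Paciorek, 2013), and smoothing then returns the sum of the covariate and its error. This raises the question of whether a single map can be corrected when its error is as spatially structured as its signal.

Li et al. (2009) derived the bias caused by independent errors in spatial linear mixed models. Datta and Stein (2025) and Huang (2026) showed that, on a fixed domain, a slope is estimable when the covariate is less than $d/2$ orders smoother than the spatial effect, and that independent errors leave this threshold unchanged. Schennach and Starck (2025) used neighbors as replicates in nonlinear models, assuming mixing and conditional independence of measurements beyond a known distance. None of these methods separates a covariate from an error that is correlated across the whole region.

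With independent observations, non-normality can replace validation data (Geary, 1942; Reiersøl, 1950; Lewbel, 1997), and so can nonlinearity (Schennach and Hu, 2013). Akaike (1966) used non-normality in the same way for long time series. These arguments require the joint distribution of the observations, which one realization on a bounded region does not reveal.

We determine when correction is nevertheless possible, for a covariate that is an increasing analytic transform of a Gaussian field, with independent Gaussian error and spatial effect, all stationary and of known Matérn-type smoothness. Theorem 1 is a fixed-domain counterpart of Reiersøl's theorem. Theorem 2 gives a conclusion that has no counterpart for independent observations: the true covariate itself is recovered at every location of an interior region, up to one constant. Both theorems give necessary and sufficient conditions, with the boundary cases included.

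Several ingredients are borrowed. Quadratic variation is known to reveal a hidden state in filtering (Crisan et al., 2009). Correlating local variation with the observed path is the idea behind estimators of the leverage effect (Wang and Mykland, 2014) and of the squeezed bispectrum (Chiang et al., 2014). We linearize functions of rough fields in the manner of Bony (1981). The gap $d/4$ is known for sums of Gaussian fields (Cheridito, 2001; van Zanten, 2007; Safikhani and Xiao, 2018), and Theorem 3 extends it to nonlinear perturbations.

Section 2 presents the model, the estimators and the theorems. Section 3 applies them to planar Matérn models, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2. Model

Let $\mathcal D=[0,1]^d$. The locations $S_1,S_2,\dots$ are independent draws from a density bounded away from zero on $\mathcal D$. We observe

$$Y_i=Y(S_i)+\epsilon_i,\qquad Y(s)=f\{X(s)\}+G(s),\tag{1}$$

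$$W_i=W(S_i)+u_i,\qquad W(s)=X(s)+U(s),\tag{2}$$

for $i=1,\dots,n$. Here $X$ is the true covariate, $G$ is the spatial effect and $U$ is the spatially correlated error. The pairs $(\epsilon_i,u_i)$ are independent and identically distributed, with mean zero and finite variances. These pairs, the locations and the fields are mutually independent.

We say that a field has *smoothness* $\nu>0$ if it is a centered stationary Gaussian field on $\mathbb R^d$ whose spectral density lies between two positive multiples of $(1+|\xi|)^{-2\nu-d}$. Matérn fields are the standard example. We always take continuous versions.

The covariate is a transformed Gaussian field (De Oliveira et al., 1997),

$$X=g(Z),\qquad h=f\circ g,$$

where $g$ is real analytic on $\mathbb R$ with $g'>0$, and $f$ is real analytic on $g(\mathbb R)$. Thus $X$ is Gaussian when $g$ is affine and lognormal when $g=\exp$. The fields $Z,U,G$ are independent, with smoothness $\nu,\nu_U,\nu_G$ and spectral densities $F_Z,F_U,F_G$. The functions $f$ and $g$ and the spectral densities are unknown. The results depend on the two gaps

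$$a=\nu-\nu_U,\qquad b=\nu-\nu_G.$$

We write $a_+=\max(a,0)$.

### 2.1. Identifiability

A quantity is *estimable* in a class of models with given exponents if one sequence of estimators converges to it in probability under every model in the class.

We consider two targets. The first is the slope $\beta_1$ when $f(x)=\beta_0+\beta_1x$. The second is the pair of surfaces

$$X(s)-X(s_0),\qquad f\{X(s)\}-f\{X(s_0)\},\qquad s\in\mathcal D_0=[1/4,3/4]^d,\tag{3}$$

in the supremum norm, where $s_0$ is the center of $\mathcal D$. Centering is needed because adding a constant to $U$ or $G$ gives an equivalent law on $\mathcal D$. Plotting one surface in (3) against the other gives the graph of $f$ over $X(\mathcal D_0)$, up to translation.

If both $g$ and $f$ are affine and $a,b\ge0$, the slope is not identified, as in Gaussian time series (Anderson and Deistler, 1984). To see this, take $g(z)=z$ and $\beta_1=1$. For $\lambda$ near one, the model with slope $1/\lambda$ and spectral densities

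$$\lambda F_Z,\qquad F_U+(1-\lambda)F_Z,\qquad F_G+(1-1/\lambda)F_Z\tag{4}$$

has the same exponents and gives $(W,Y)$ the same law.

Nonlinearity removes this symmetry. Near $s$, the small fluctuations of $X$ are those of $Z$ multiplied by $g'\{Z(s)\}$. The local roughness of $W$ is therefore a multiple of $g'\{Z(s)\}^2$ plus a constant contributed by $U$. It depends on the true covariate and not on the realized error, so it can serve as an instrument. The roughness of $Y$ and the joint roughness of $W$ and $Y$ give two further instruments.

### 2.2. Parameter Estimation

Divide $\mathcal D$ into $\lfloor n^{1/(2d)}\rfloor^d$ equal cubes. Let $\widehat W$ and $\widehat Y$ be the surfaces of cube averages, set to zero on empty cubes.

Fix an integer $M\ge\max(\nu,\nu_U,\nu_G)+d+1$. Let $\psi$ be a nonzero smooth function supported in the unit ball whose moments of order less than $M$ vanish. Define a filter and a *local covariation* by

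$$\Delta_jV(s)=2^{j\nu}\int 2^{jd}\psi\{2^j(s-t)\}V(t)\,dt,\qquad [V,V']_J=\frac1{|I_J|}\sum_{j\in I_J}\Delta_jV\,\Delta_jV'.$$

Let $\mathcal A_r$ denote convolution with $r^{-d}\varrho(\cdot/r)$, where $\varrho$ is a smooth probability density supported in the unit ball. The set of scales $I_J$ and the tuning parameters $J,K,r,\eta,t$ are given in Section 2.4.

The first stage computes the instrument $\widehat E=[\widehat V,\widehat V']_J$, with the pair $(V,V')$ taken from Table 1. We put $\phi=g'^2$, $h'^2$ or $g'h'$ when the pair is $(W,W)$, $(Y,Y)$ or $(W,Y)$, respectively.

**Table 1.** *Choice of instrument.*

| Class of models | Pair if $a\le b$ | Pair if $a>b$ |
|---|---|---|
| $g$ not affine; $f$ linear or $h$ not affine | $(W,W)$ | $(Y,Y)$ |
| $g$ affine; $h$ not affine | $(W,Y)$ | $(Y,Y)$ |
| $h$ affine and nonconstant; $g$ not affine | $(W,W)$ | $(W,Y)$ |

The second stage works at a coarser scale $K$ and computes

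$$\widehat Q_W=\mathcal A_r[\widehat E,\widehat W]_K,\qquad \widehat Q_Y=\mathcal A_r[\widehat E,\widehat Y]_K,\qquad \widehat Q_E=\mathcal A_r[\widehat E,\widehat E]_K.$$

In the linear model, the slope estimator is

$$\widehat\beta_1=\frac{\int_{\mathcal D_0}\widehat Q_W\widehat Q_Y}{\max\big(\int_{\mathcal D_0}\widehat Q_W^2,\ \eta\big)}.\tag{5}$$

To recover $X$, put

$$\widehat\Phi=\mathcal A_r\widehat E-\mathcal A_r\widehat E(s_0),\qquad \widehat p=\widehat Q_W/\max(\widehat Q_E,\eta).$$

The ratio $\widehat p$ estimates the derivative of $X$ with respect to the instrument, so it remains to integrate it. Call a triple $(\tilde z,\tilde p,\tilde\phi)$ *admissible* if $\tilde z:\mathcal D_0\to[0,1]$ is continuous and $\tilde p,\tilde\phi$ are functions on $[0,1]$ with supremum norms and Lipschitz constants at most $L=\eta^{-3}$. From a fixed countable dense list of admissible triples, take the first that satisfies

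$$\|\tilde p\circ\tilde z-\widehat p\|_\infty<t,\qquad \|\tilde\phi\circ\tilde z-\widehat\Phi\|_\infty<t\tag{6}$$

on $\mathcal D_0$. Set

$$\widehat X(s)=\int_{\tilde z(s_0)}^{\tilde z(s)}\tilde p\,d\tilde\phi,\tag{7}$$

or zero if no triple qualifies. Replacing $\widehat Q_W$ by $\widehat Q_Y$ gives the estimator of the second surface in (3).

### 2.3. Asymptotic Theory

Both of the main theorems involve the condition

$$\max(a,b)\le d/2.\tag{8}$$

**THEOREM 1.** *Let $f(x)=\beta_0+\beta_1x$.*

*(i) In the class where $g$ is not affine, $\beta_1$ is estimable if and only if (8) holds and $\min(a,b)\le d/4$. The estimator (5) is then consistent. If both inequalities are strict, its error is $O_P(n^{-\tau})$ for some $\tau>0$ depending only on $d$ and the exponents.*

*(ii) In the class where $g$ is affine, $\beta_1$ is estimable if and only if (8) holds and $\min(a,b)<0$.*

**THEOREM 2.** *In each class below, the surfaces (3) are estimable if and only if (8) holds together with the stated condition:*

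*(i) neither $g$ nor $h$ is affine: $\min(a,b)\le d/4$;*

*(ii) $g$ is affine and $h$ is not: $\min(a+b,2b)\le d/2$;*

*(iii) $h$ is affine and nonconstant, and $g$ is not affine: $\min(a+b,2a)\le d/2$.*

*Under these conditions, the estimators of Section 2.2 are consistent.*

Necessity comes mainly from the next result. For infinitely differentiable $p$ and $q$, let $P_{p,q}$ be the law of $(p(Z)+U,\ q(Z)+G)$ on $\mathcal D$. We write $\sim$ for mutual absolute continuity.

**THEOREM 3.** *Let $p$ and $q$ be infinitely differentiable.*

*(i) If $b>d/2$, then $P_{p,q}\sim P_{p,0}$.*

*(ii) If $a>d/4$ and $b>d/4$, then $P_{p,q}\sim P_{0,0}$.*

*(iii) If $b>d/4$, $a+b>d/2$ and $p(z)=\lambda z$, then $P_{p,q}\sim P_{p,0}$.*

*The same statements hold with the two coordinates, and $a$ and $b$, interchanged.*

In the settings of Theorem 3 as displayed, no consistent test can detect that the covariate has any effect. This is so even if the three covariances are known and both surfaces are observed exactly.

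The positive results hold under weaker assumptions than those of the model.

**COROLLARY 1.** *(i) Let $U$ and $G$ be centered fields with continuous paths, not necessarily Gaussian or stationary, with $Z,U,G$ independent. Suppose that their covariances are dominated, in the positive semidefinite order, by those of fields of smoothness $\nu_U$ and $\nu_G$, and that $a_++b_+\le d/2$. Use the pair $(W,Y)$. Then (5) is consistent if $f$ is linear and $g$ is not affine, and the estimators of (3) are consistent if $g'h'$ is not constant.*

*(ii) All consistency statements persist when surfaces of class $C^{\nu+1/2}$ are added to $W$ and $Y$. These surfaces may depend on $Z$ in any way, provided that, jointly with $Z$, they are independent of $(U,G)$.*

Part (ii) allows for smooth trends, calibration drift and smooth unmeasured confounders.

### 2.4. Smoothing Parameter Selection

We speak of the *strict case* when all inequalities in the relevant condition are strict, and of the *boundary case* otherwise. Let $c>0$ be a sufficiently small constant depending only on $d$ and the exponents. Take $J=\lfloor c\log n\rfloor$ and

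$$\begin{aligned}&\text{strict case:}&&I_J=\{J\},&&K=\lfloor cJ\rfloor,&&r=2^{-cK};\\ &\text{boundary case:}&&I_J=\{J+1,\dots,2J\},&&K=\lfloor c\log J\rfloor,&&r=K^{-c}.\end{aligned}$$

The set $I_K$ is defined in the same way. Finally, let $\eta=1/\log(1/r)$ and $t=r^c$. At the boundary, each scale carries a bounded amount of information, which is why many scales are averaged.

## 3. Application to Planar Matérn Models

Table 2 evaluates Theorems 1 and 2 for $d=2$. Smoothness $1/2$ corresponds to the exponential covariance and smoothness $1$ to Whittle's covariance.

**Table 2.** *Values of $\nu$ for which the target is estimable in the plane.*

| $(\nu_U,\nu_G)$ | Slope, Gaussian $X$ | Surfaces, Gaussian $X$ and nonlinear $f$ | Slope, non-Gaussian $X$ |
|---|---|---|---|
| $(1/2,1/2)$ | $\nu<1/2$ | $\nu\le1$ | $\nu\le1$ |
| $(1,1/2)$ | $\nu<1$ | $\nu\le5/4$ | $\nu\le3/2$ |
| $(1/2,1)$ | $\nu<1$ | $\nu\le3/2$ | $\nu\le3/2$ |

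Suppose that all three fields have smoothness $1/2$. If the exposure is Gaussian, the slope is not identified. If it is lognormal, the slope is estimated at a polynomial rate and the exposure surface is recovered up to a constant. The instrument then estimates an affine function of $X^2$, since a lognormal surface is rougher where it is higher. If the latent field has smoothness $3/2$ instead, the slope is no longer estimable.

## 4. Discussion

With independent errors, smoothness of the covariate is what separates signal from error. Once the error is spatially correlated, too much smoothness prevents correction. In our model, what permits correction without a separation of scales is that the roughness of the signal changes with its level, through either a non-Gaussian covariate or a curved response.

The results have limits. The error must be independent of the covariate, apart from the smooth component in Corollary 1, so multiplicative error is excluded. The exponent $\nu$ is treated as known, as are lower bounds for $\nu_U$ and $\nu_G$ and the row of Table 1 that applies. The estimators are designed to reach the thresholds. We do not claim that their rates are optimal, and we have not studied their finite-sample behavior. The surface estimator (7) also involves a search for which we give no efficient algorithm. Optimal rates, adaptation to the exponents and confidence intervals remain open.

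## Appendix

Throughout, $C$ is a constant that may depend on the model, and $R$ is an almost surely finite random variable. Neither depends on $j$, $J$, $K$ or $n$. The constant $\gamma>0$ is small and depends only on $d$ and the exponents. Put $\gamma_0=\min(\nu,1)/2$. Let $\delta_J=2^{-\gamma J}$ in the strict case and $\delta_J=J^{-1/2}$ in the boundary case.

### A.1. Regularity and Linearization

Let $Z_0$ be the part of $Z$ with frequencies $|\xi|<1$, and let $Z_j$ be the part with $2^{j-1}\le|\xi|<2^j$. These are independent smooth fields with sum $Z$, and

$$E|\partial^\mu Z_j(s)|^2\le C2^{2j(|\mu|-\nu)}.\tag{A1}$$

Let $B$ be compact, let $B'$ be its unit neighborhood, and let $\ell>d$. Sobolev's inequality on balls of radius $2^{-j}$ gives

$$\sup_B|w|\le C2^{jd/\ell}\big(\|w\|_{L^\ell(B')}+2^{-j}\|\nabla w\|_{L^\ell(B')}\big).$$

Take $\ell$ large and use Gaussian moments and the Borel–Cantelli lemma. For every $\varepsilon>0$,

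$$\sup_B|\partial^\mu Z_j|\le R2^{j(|\mu|-\nu+\varepsilon)}.\tag{A2}$$

Hence $Z$ is locally $C^{\nu'}$ for every noninteger $\nu'<\nu$. In particular, it is Hölder continuous of order $\gamma_0$.

**LEMMA 1.** *For smooth $p$, $\ \sup_{\mathcal D}|\Delta_jp(Z)-p'(Z)\Delta_jZ|\le R2^{-\gamma_0j}$.*

*Proof.* Choose a noninteger $\nu'<\nu$ with $\nu'+\min(\nu',1)\ge\nu+\gamma_0$. Fix $s$ and write $Z=P+\rho$, where $P$ is the Taylor polynomial at $s$ and $|\rho(x)|\le R|x-s|^{\nu'}$. Then

$$p(Z)-p'\{Z(s)\}Z=\big[p(P)-p'\{Z(s)\}P\big]+\rho\int_0^1\big[p'(P+v\rho)-p'\{Z(s)\}\big]dv.$$

The first bracket is smooth, with derivatives bounded uniformly in $s$. By the vanishing moments, it contributes at most $R2^{j(\nu-M)}$ to $\Delta_j$ at $s$. The last term is at most $R|x-s|^{\nu+\gamma_0}$ at $x$, so it contributes at most $R2^{-\gamma_0j}$. ∎

### A.2. Local Covariation

Let $\mathcal D_1=(1/8,7/8)^d$ and define

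$$\|e\|_*=\sup\Big\{\Big|\int\chi e\Big|:\ \chi\in C_c^\infty(\mathcal D_1),\ \|\chi\|_{C^{d+1}}\le1\Big\}.$$

Let $v_j=\operatorname{var}\Delta_jZ(s)$ and $\kappa_J=|I_J|^{-1}\sum_{j\in I_J}v_j$. By the spectral assumption, both are bounded away from zero and infinity. Assign to the fields $0$, $U$ and $G$ the indices $0$, $a_+$ and $b_+$.

**LEMMA 2.** *Let $V=p(Z)+N$ and $V'=q(Z)+N'$, where $p,q$ are smooth and $N,N'\in\{0,U,G\}$ have indices $\alpha,\alpha'$. Suppose that $\alpha+\alpha'\le d/2$, with strict inequality in the strict case. Then*

$$\big\|[V,V']_J-c_J-\kappa_Jp'(Z)q'(Z)\big\|_*=O_P(\delta_J),$$

*where $c_J=E[N,N']_J$ is constant in space and vanishes unless $N=N'$.*

*Proof.* Put $\theta(\xi)=\min(|\xi|,|\xi|^{-1})^{d+1}$. This function is bounded and integrable, and $\sum_j\theta(2^{-j}\xi)\le C$. Since $\widehat\psi$ decays rapidly and is $O(|\xi|^M)$ at zero, the spectral density of $\Delta_jN$ satisfies

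$$w_j^N(\xi)=2^{2j\nu}|\widehat\psi(2^{-j}\xi)|^2F_N(\xi)\le C2^{j(2\alpha-d)}\theta(2^{-j}\xi).\tag{A3}$$

The same bound holds for $Z$ with $\alpha=0$. We expand the covariation into three kinds of terms.

*Signal with signal.* Put $w=p'(Z)q'(Z)$ and $T_j=(\Delta_jZ)^2-v_j$. By Lemma 1,

$$|\Delta_jp(Z)\,\Delta_jq(Z)-v_jw-wT_j|\le R2^{-\gamma_0j}(1+|\Delta_jZ|).$$

Averaged over $j\in I_J$, the right side is $O_P(2^{-\gamma_0J})$ in $L^1(\mathcal D)$.

Partition $\mathcal D$ into cubes $B$ of side $\ell=2^{-\lfloor j/2\rfloor}$. Replacing $\chi w$ by a constant on each cube gives

$$\|wT_j\|_*\le R\Big\{\ell^{\gamma_0}\int_{\mathcal D}|T_j|+\sum_B\Big|\int_BT_j\Big|\Big\}.$$

The covariance of $T_j$ is twice the squared covariance of $\Delta_jZ$. By Plancherel's identity and (A3), $\operatorname{var}\int_BT_j\le C\ell^d2^{-jd}$. The expression in braces therefore has mean at most $C(2^{-j\gamma_0/2}+2^{-jd/4})$, which suffices.

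For the remaining terms, expand the test function in a Fourier series on $\mathcal D$. This gives

$$\|e\|_*\le C\sum_{m\in\mathbb Z^d}(1+|m|)^{-d-1}\Big|\int_{\mathcal D}e(s)\exp(2\pi i\,m\cdot s)\,ds\Big|.$$

It is thus enough to bound the variance of $\int\chi e$ uniformly over deterministic real $\chi$ supported in $\mathcal D$ with $|\chi|\le1$. All sums below run over $I_J$.

*Signal with noise.* Let $A_j=\Delta_jp(Z)$. Given $Z$, the sum $\sum_j\int\chi A_j\Delta_jN'$ is centered. By the spectral representation and the Cauchy–Schwarz inequality in $j$, its conditional variance is at most

$$C\Big\{\sup_\xi\sum_jw_j^{N'}(\xi)\Big\}\sum_j\|\chi A_j\|_2^2\le C2^{-J(d-2\alpha')}\sum_j\|A_j\|^2_{L^2(\mathcal D)}.$$

The last sum is $O_P(|I_J|)$ by Lemma 1. After division by $|I_J|^2$, the bound is $O_P(\delta_J^2)$. The other mixed term is treated in the same way.

*Noise with noise.* Whether $N=N'$ or the two are independent, the variance of $\sum_j\int\chi\,\Delta_jN\,\Delta_jN'$ is at most

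$$C\iint|\widehat\chi(\xi+\xi')|^2\Big[\sum_j\{w_j^N(\xi)w_j^{N'}(\xi')\}^{1/2}\Big]^2d\xi\,d\xi'.$$

By (A3) and Cauchy–Schwarz, the squared bracket is at most $C\sum_j2^{j(2\alpha+2\alpha'-2d)}\theta(2^{-j}\xi)$. Integrating first in $\xi'$ and then in $\xi$ gives $C\sum_j2^{-j(d-2\alpha-2\alpha')}$. After division by $|I_J|^2$, this is $O(\delta_J^2)$. ∎

### A.3. Sufficiency in Theorem 1

With probability tending to one, every averaging cube contains at least $n^{1/2}/C$ locations, by a Chernoff bound. The averaged errors $\epsilon_i$ and $u_i$ then have mean square $O(n^{-1/2})$. The fields $g(Z)$ and $h(Z)$ are Hölder continuous, and $E|N(s)-N(s')|^2\le C|s-s'|^{\min(\nu_N,1)}$ for $N=U,G$. Hence

$$\|\widehat W-W\|_{L^2(\mathcal D)}+\|\widehat Y-Y\|_{L^2(\mathcal D)}=O_P(n^{-\gamma}).$$

Replacing $\widehat V,\widehat V'$ by $V,V'$ therefore changes $\widehat E$ uniformly on $\mathcal D_1$ by $O_P(2^{4J(\nu+d)}n^{-\gamma})$. For small $c$, this is $O_P(\delta_J)$.

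Under the conditions of Theorem 1(i) or Theorem 2, the pair in Table 1 satisfies the hypothesis of Lemma 2. So

$$\|\widehat E-c_J-\kappa_J\phi(Z)\|_*=O_P(\delta_J).\tag{A4}$$

Convolving $e$ with $\psi$ or $\varrho$, rescaled to a ball of radius $\ell$ inside $\mathcal D_1$, gives a value of at most $C\ell^{-2d-1}\|e\|_*$. Also, $\Delta_k$ annihilates constants. Put $C_1=4(\nu+2d+1)$. Uniformly in a fixed neighborhood of $\mathcal D_0$, it follows that

$$[\widehat E,\widehat W]_K=\kappa_J[\phi(Z),W]_K+O_P(2^{C_1K}\delta_J).$$

The same holds for $Y$. It also holds for $[\widehat E,\widehat E]_K$, with leading term $\kappa_J^2[\phi(Z),\phi(Z)]_K$. For small $c$, we have $2^{C_1K}\delta_J=O(\delta_K)$ and $r^{-2d-1}\delta_K\le r$.

Apply Lemma 2 again, now with $N=0$. Its hypothesis holds by (8). Smoothing a Hölder function by $\mathcal A_r$ changes it by at most $Rr^{\gamma_0}$. We conclude that, uniformly on $\mathcal D_0$ and with errors $O_P(r^{\gamma_0})$,

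$$\begin{aligned}\widehat\Phi&\approx\kappa_J[\phi(Z)-\phi\{Z(s_0)\}],&\qquad\widehat Q_E&\approx\kappa_J^2\kappa_K\,\phi'(Z)^2,\\ \widehat Q_W&\approx\kappa_J\kappa_K\,\phi'(Z)g'(Z),&\widehat Q_Y&\approx\kappa_J\kappa_K\,\phi'(Z)h'(Z).\end{aligned}\tag{A5}$$

For part (i), note that $h'=\beta_1g'$. Almost surely $Z(\mathcal D_0)$ is a nondegenerate interval, because $Z(s)-Z(s_0)$ has positive variance for $s\ne s_0$. If $\phi$ is not constant, analyticity gives $\int_{\mathcal D_0}\{\phi'(Z)g'(Z)\}^2>0$ almost surely. Then (A5) yields $\widehat\beta_1-\beta_1=O_P(r^{\gamma_0})$.

Since $g$ is not affine, $\phi$ can be constant only if $\beta_1=0$. In that event $\widehat\beta_1=O_P(r^{2\gamma_0}/\eta)=O_P(r^{\gamma_0})$. In the strict case, $r$ decays as a power of $n$.

For part (ii), use the boundary version of $I_J$ and put $T_{VV'}=\mathcal A_{1/8}[\widehat V,\widehat V']_J(s_0)$. As in (A4), $T_{WY}=\beta_1\kappa_Jg'^2+O_P(J^{-1/2})$.

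If $a<0$, then $E[U,U]_J=O(2^{2Ja})$. Hence $T_{WW}=\kappa_Jg'^2+O_P(J^{-1/2})$, and $T_{WY}/T_{WW}$ is consistent.

If $b<0$, then likewise $T_{YY}=\beta_1^2\kappa_Jg'^2+O_P(J^{-1/2})$. The estimator $T_{YY}T_{WY}/\max(T_{WY}^2,J^{-1/2})$ is then consistent, including when $\beta_1=0$. ∎

### A.4. Sufficiency in Theorem 2

The surface $Z$ may be too rough for Riemann sums along a path to converge. The following deterministic lemma avoids them.

**LEMMA 3.** *Let $(z,p,\phi)$ and $(\tilde z,\tilde p,\tilde\phi)$ be admissible triples. Suppose that $\|p\circ z-\tilde p\circ\tilde z\|_\infty$ and $\|\phi\circ z-\tilde\phi\circ\tilde z\|_\infty$ are at most $\varepsilon\le L$. Let $\omega(u)$ be the supremum over $y\in\mathbb R$ of the Lebesgue measure of $\{x\in[0,1]:|\phi(x)-y|\le u\}$. Then, for every $s\in\mathcal D_0$,*

$$\Big|\int_{z(s_0)}^{z(s)}p\,d\phi-\int_{\tilde z(s_0)}^{\tilde z(s)}\tilde p\,d\tilde\phi\Big|\le2L\varepsilon+12L^2\omega(3\varepsilon).$$

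*Proof.* Tile $[0,1]^2$ by closed squares of side $\ell\in[\varepsilon/(2L),\varepsilon/L]$. Let $\Sigma$ be the union of the squares that meet the connected set $\{(z(s),\tilde z(s)):s\in\mathcal D_0\}$. For $(x,y)\in\Sigma$, both $|p(x)-\tilde p(y)|$ and $|\phi(x)-\tilde\phi(y)|$ are at most $3\varepsilon$. By Fubini's theorem, $\Sigma$ has area at most $\omega(3\varepsilon)$.

A shortest chain of intersecting squares gives a polygonal path in $\Sigma$ from $(z(s_0),\tilde z(s_0))$ to $(z(s),\tilde z(s))$ with at most one segment in each square. Along this path, each coordinate has total variation at most $\omega(3\varepsilon)/\ell\le2L\omega(3\varepsilon)/\varepsilon$.

Writing $p,\phi$ for functions of $x$ and $\tilde p,\tilde\phi$ for functions of $y$, we have

$$p\,d\phi-\tilde p\,d\tilde\phi=d\{p(\phi-\tilde\phi)\}-(\phi-\tilde\phi)\,dp+(p-\tilde p)\,d\tilde\phi.$$

The integral of the left side along the path is the difference in the statement. On the right, the first term contributes at most $2L\varepsilon$, and each of the others at most $6L^2\omega(3\varepsilon)$. ∎

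In each class of Theorem 2, the function $\phi$ selected by Table 1 is analytic and nonconstant. On the interval $I=Z(\mathcal D_0)$, define

$$\Phi=\kappa_J[\phi-\phi\{Z(s_0)\}],\qquad q_E=\kappa_J^2\kappa_K\phi'^2,\qquad p=\frac{\kappa_J\kappa_K\,\phi'g'}{\max(q_E,\eta)}.$$

The functions $p$ and $\Phi$ have supremum norms and Lipschitz constants at most $R\eta^{-2}$. After $I$ is rescaled to $[0,1]$, the triple $(Z,p,\Phi)$ is therefore admissible for large $n$. By (A5), it fits $\widehat p$ and $\widehat\Phi$ with error $O_P(r^{\gamma_0}\eta^{-2})$, which is $o_P(t)$ for $c<\gamma_0$. With probability tending to one, some listed triple then satisfies (6), and Lemma 3 applies with $\varepsilon=2t$.

Cover $I$ by finitely many intervals, on each of which some derivative of $\phi$ of positive order is bounded away from zero. We use the sublevel set inequality (Carbery et al., 1999): if $|\phi^{(m)}|\ge1$ on an interval, then $\{|\phi|\le u\}$ has measure at most $C_mu^{1/m}$ there. Applied to $\phi$ minus a constant, it gives $\omega(u)\le Ru^{1/m}$ for $u\le1$. Here $m$ is finite and random, and it does not depend on $n$. Since $t=r^c$ and $L=\log^3(1/r)$, the bound in Lemma 3 tends to zero.

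Finally,

$$\int_{Z(s_0)}^{Z(s)}p\,d\Phi=\int_{Z(s_0)}^{Z(s)}g'(z)\min\{1,q_E(z)/\eta\}\,dz.$$

As $\phi'$ has finitely many zeros in $I$, dominated convergence shows that this tends to $X(s)-X(s_0)$ uniformly in $s$. Replacing $g$ by $h$ proves the claim for the second surface. ∎

### A.5. Proof of Theorem 3

We use the Cameron–Martin theorem (Bogachev, 1998, Section 2.4): shifting a Gaussian field by an element of its reproducing kernel Hilbert space gives an equivalent law. For a field with spectral density $F$, the squared norm in this space is a constant multiple of $\int|\widehat w|^2/F$. For $G$, the space is therefore the Sobolev space $H^{\sigma_G}(\mathbb R^d)$ with $\sigma_G=\nu_G+d/2$. Define $\sigma_U$ in the same way. By conditioning on $Z$, the theorem also applies to shifts that are functions of $Z$.

Fix a smooth, compactly supported $\chi$ equal to one on $\mathcal D$, and an integer $k>\max(\sigma_U,\sigma_G)$. Put

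$$\|w\|_j=\max_{|\mu|\le k}2^{-j|\mu|}\sup_{\operatorname{supp}\chi}|\partial^\mu w|.$$

By interpolation, $\|\chi w\|_{H^\sigma}\le C2^{j\sigma}\|w\|_j$ for $0\le\sigma\le k$. Write $Z_{<j}=\sum_{i<j}Z_i$. By (A2),

$$\|Z_j\|_j\le R2^{-j(\nu-\varepsilon)},\qquad \sup_j\|Z_{<j}\|_j<\infty.$$

The chain and product rules then give $\|q'(Z_{<j})\|_j\le R$ and

$$q(Z_{<j+1})-q(Z_{<j})=q'(Z_{<j})Z_j+\rho_j,\qquad \|\rho_j\|_j\le R2^{-2j(\nu-\varepsilon)}.\tag{A6}$$

If $b>d/2$, then $\nu>\sigma_G$. Summing (A6) over $j$ shows that $\chi q(Z)\in H^{\sigma_G}$, which proves (i). We prove (ii) and (iii) together, in four steps.

*Step 1: reduction to a sequential model.* Let $q_j=q'(Z_{<j})$ if $\|q'(Z_{<j})\|_j\le j$, and let $q_j=0$ otherwise. Almost surely, only finitely many terms are truncated. Put $T_J^q=\sum_{j>J}q_jZ_j$.

Since $b>d/4$, we have $2\nu-\sigma_G=\nu_G+2b-d/2>0$. Hence $\sum_j\chi\rho_j$ converges in $H^{\sigma_G}$, and $\chi\{q(Z)-T_J^q\}\in H^{\sigma_G}$ almost surely. In case (ii), the same holds for $p$ and $\sigma_U$.

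In case (ii), let $P^J$ be the law of $(T_J^p+U,\ T_J^q+G)$ on $\mathcal D$, and let $P^*=P_{0,0}$. In case (iii), let $P^J$ be the law of $(\lambda Z+U,\ T_J^q+G)$, and let $P^*=P_{p,0}$. By the Cameron–Martin theorem, $P^J\sim P_{p,q}$ for every $J$.

It suffices to show that the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(P^J\,\|\,P^*)\to0.\tag{A7}$$

Indeed, a finite divergence gives $P_{p,q}\ll P^*$. Conversely, a $P_{p,q}$-null set is null for every $P^J$, and hence for $P^*$ by Pinsker's inequality.

*Step 2: splitting the noise.* Let $G_j$, $j\ge0$, be independent centered stationary Gaussian fields with spectral densities

$$c_0\,2^{-2j\sigma_G}\big(1+2^{-2j}|\xi|^2\big)^{-k}.$$

As $k>\sigma_G$, these densities sum to at most $Cc_0(1+|\xi|)^{-2\sigma_G}$. For small $c_0$, we may therefore write $G=\sum_jG_j+G_*$ with an independent Gaussian remainder $G_*$. The reproducing kernel space $\mathcal G_j$ of $G_j$ satisfies

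$$\|w\|^2_{\mathcal G_j}\le C2^{2j\sigma_G}\sum_{|\mu|\le k}2^{-2j|\mu|}\|\partial^\mu w\|_2^2.$$

Split $U$ in the same way, with spaces $\mathcal U_j$. The space $\mathcal Z_j$ of $Z_j$ satisfies $\|\partial^\mu w\|_2\le C2^{j(|\mu|-\nu-d/2)}\|w\|_{\mathcal Z_j}$.

Define $B_j:\mathcal Z_j\to\mathcal G_j$ by $B_jw=\chi q_jw$ for $j>J$, and let $B_j=0$ for $j\le J$. The preceding bounds and (A1) give

$$\|B_j\|_{\rm op}\le Cj2^{-jb},\qquad \|B_j\|_{\rm HS}^2\le E\big(\|\chi q_jZ_j\|^2_{\mathcal G_j}\mid Z_{<j}\big)\le Cj^22^{j(d-2b)},\tag{A8}$$

where HS denotes the Hilbert–Schmidt norm.

In case (ii), define $A_j:\mathcal Z_j\to\mathcal U_j$ in the same way from $p$. In case (iii), let $A_jw=\lambda\chi w$ for all $j\ge0$. For $j>J$, the operator $A_j$ obeys (A8) with $a$ in place of $b$.

*Step 3: comparing one scale at a time.* Suppose that the pairs $O_j=(A_jZ_j+U_j,\ B_jZ_j+G_j)$ are observed separately. In orthonormal coordinates of $\mathcal U_j\oplus\mathcal G_j$, the noise is a standard Gaussian sequence. Let $\mathcal F_j$ be generated by $(Z_i,U_i,G_i)_{i<j}$. The operators $A_j$ and $B_j$ are $\mathcal F_j$-measurable. Given $\mathcal F_j$, the pair $O_j$ is thus centered Gaussian with covariance

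$$\Sigma_j=\begin{pmatrix}I+A_jA_j^*&A_jB_j^*\\ B_jA_j^*&I+B_jB_j^*\end{pmatrix}.$$

The reference model sets every $B_j$ to zero and, in case (ii), every $A_j$ to zero as well. In it, the $O_j$ are independent, with deterministic covariances $\Sigma_j^0\succeq I$. For $j\le J$, we have $\Sigma_j=\Sigma_j^0$.

For $j>J$, put $D_j=(\Sigma_j^0)^{-1/2}(\Sigma_j-\Sigma_j^0)(\Sigma_j^0)^{-1/2}$. By (A8) and the inequality $\|AB^*\|_{\rm HS}\le\|A\|_{\rm op}\|B\|_{\rm HS}$,

$$\|D_j\|_{\rm HS}\le Cj^2\big\{2^{j(d/2-2b)}+2^{j(d/2-a-b)}+2^{j(d/2-2a)}\big\},$$

where the last term is absent in case (iii). Every exponent that occurs is negative. Hence $\|D_j\|_{\rm HS}\le C2^{-\gamma j}$, with a deterministic constant.

For large $J$, the eigenvalues $x$ of $D_j$ lie in $[-1/2,1/2]$. The conditional divergence at scale $j$ is then

$$\tfrac12\sum_x\{x-\log(1+x)\}\le\tfrac12\|D_j\|^2_{\rm HS}.$$

*Step 4: summing over scales.* The earlier observations $O_0,\dots,O_{j-1}$ are $\mathcal F_j$-measurable. By convexity of the divergence, conditioning on $\mathcal F_j$ instead of on these observations can only increase the expected divergence from the fixed reference law of $O_j$. By the chain rule, the divergence between the two laws of $(O_0,\dots,O_m)$ is at most $C\sum_{j>J}2^{-2\gamma j}$, for every $m$.

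Add the $O_j$ together with $(U_*,G_*)$, and evaluate the result at finitely many points of $\mathcal D$. This cannot increase the divergence. As $m\to\infty$, the two laws converge weakly to the corresponding marginals of $P^J$ and $P^*$. By lower semicontinuity, these marginals satisfy the same bound. Letting the points increase to a countable dense set proves (A7). ∎

### A.6. Necessity in Theorems 1 and 2

Fix the spectral densities and the laws of the locations and of $(\epsilon_i,u_i)$. Each row of Table 3 lists a base model $(g,h)$ and two alternatives in the same class.

**Table 3.** *Models used for the impossibility results.*

| Class | Base model | Change in $h$ | Change in $g$ |
|---|---|---|---|
| Theorems 1(i), 2(i) | $(e^z,e^z)$ | $(e^z,2e^z)$ | $(2e^z,e^z)$ |
| Theorem 1(ii) | $(z,z)$ | $(z,2z)$ | $(2z,z)$ |
| Theorem 2(ii) | $(z,z^2)$ | $(z,2z^2)$ | $(2z,z^2)$ |
| Theorem 2(iii) | $(e^z,z)$ | $(e^z,2z)$ | $(e^{2z},z)$ |

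If $b>d/2$, the change in $h$ gives an equivalent law for $(W,Y)$, by Theorem 3(i). If $a>d/2$, the change in $g$ does so. When the second condition of the relevant statement fails, we argue as follows.

- In the first row, $a,b>d/4$, and Theorem 3(ii) applies to either change.
- In the second row, $a,b\ge0$, and (4) gives two slopes with identical laws.
- In the third row, $b>d/4$ and $a+b>d/2$, and Theorem 3(iii) applies to the change in $h$.
- In the fourth row, the interchanged form of Theorem 3(iii) applies to the change in $g$.

In every case, we obtain two models whose infinite data sequences have equivalent laws. Their curves are $f$ and $\lambda f$, where $\lambda\ne1$ and $f(x)$ is $x$, $x^2$ or $\log x$.

A consistent estimator would converge almost surely under both models along a common subsequence. By equivalence, its limit would almost surely have the form required by both. For the slope, this is impossible. For the surfaces, a nondegenerate arc would lie on translates of the graphs of both $f$ and $\lambda f$. Then $f'(x+x_1)=\lambda f'(x+x_2)$ on an interval, for some constants $x_1,x_2$. For each of the three curves this forces $\lambda=1$, a contradiction. ∎

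### A.7. Proof of Corollary 1

(i) With the pair $(W,Y)$, Lemma 2 is never applied with $N=N'\ne0$. The fields $U$ and $G$ enter only through their continuity, their mean-square increments, and the variances of linear forms and of bilinear forms in $(U,G)$. By independence, a bilinear form with kernel operator $T$ has mean zero and variance $\operatorname{tr}(C_UTC_GT^*)$, where $C_U$ and $C_G$ are the covariance operators.

All these second moments are nondecreasing in $C_U$ and $C_G$. The bounds proved for the dominating Gaussian fields therefore apply. Sections A.3 and A.4 go through with $\phi=g'h'$.

(ii) A surface of class $C^{\nu+1/2}$ contributes at most $R2^{-j/2}\le R2^{-\gamma_0j}$ to $\Delta_j$. This is absorbed by the remainder in Lemma 1. In Lemma 2, condition on the added surfaces together with $Z$. The remaining arguments are unchanged. ∎
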